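# Joint stability of entropy and average for $q$-exponential distributions: A sharp trade-off and a threshold at Zipf's law

Claude

*Autonomous unpublished manuscript*

A maximum entropy derivation of the $q$-exponential distributions uses two functionals, an entropy and an average. The Tsallis entropy is stable under small deformations of a distribution, but the escort average used with it is not. Here it is asked, for $q>1$, how stable the two can be at once, when both are arbitrary continuous, symmetric, and expansible functionals. If the maximum of the entropy grows more slowly than every power of the number of states, their Lipschitz constants are shown to obey $1/L_S+1/L_P\le 1$. For every $q>1$, an explicit family attains each pair of finite constants on the boundary of this region. If the entropy is Schur-concave and composable, with no condition on its growth, then stability of the average forces $q<2$, the ordinary average, and an increasing function of the Tsallis entropy of index $2-q$. Thus no such entropy yields the Zipf family, $q=2$, with a stable average.

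## I. INTRODUCTION

For $q>1$, the $q$-exponential distributions on $W$ states are the Zipf-Mandelbrot laws

$$p_i\propto[1+(q-1)\lambda Q_i]^{-\gamma},\qquad \gamma=\frac1{q-1},\tag{1}$$

where $Q_i\ge0$ and $\lambda\ge0$. Zipf's exponent $\gamma=1$ corresponds to $q=2$. We assume $q>1$ throughout.

With $Z_\alpha[p]=\sum_ip_i^\alpha$, the Rényi, Tsallis, and normalized Tsallis entropies are

$$S^{(R)}_\alpha=\frac{\ln Z_\alpha}{1-\alpha},\qquad S^{(T)}_\alpha=\frac{Z_\alpha-1}{1-\alpha},\qquad S^{(NT)}_\alpha=\frac{1-1/Z_\alpha}{1-\alpha}.\tag{2}$$

For $\alpha=q$, each is maximized by Eq. (1) when $Q$ is averaged with the escort weights $p_i^q/Z_q$. Abe [1] proved that only the Tsallis entropy satisfies Lesche's stability condition [2]. He proposed it on this ground as the basis for Eq. (1), and asked whether it is unique. Later he found that the escort average itself is unstable [3].

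Several responses have been made. One can restrict the admissible distributions [4], or measure deformations in the escort variables [5]. One can return to the ordinary average [6], which gives Eq. (1) from $S^{(T)}_{2-q}$, an entropy of positive index only for $q<2$. El Kaabouchi and Abe [7] characterized the stable averages with weights proportional to a fixed function of $p_i$, and Dognini and Tsallis [8] studied the Tsallis entropy under constraints with an independent index. For entropies alone, there are general stability criteria [9], sharp continuity bounds [10], and a uniqueness theorem for composable trace forms [11]. These works prescribe the form of the entropy or of the average.

In this paper we prescribe neither, and determine how far the conclusion of Ref. [1] extends to the whole variational principle. Section II gives the definitions. In Sec. III we prove a lower bound on the joint sensitivity of entropy and average, for entropies of subpolynomial growth. In Sec. IV we construct stable pairs that attain it. In Sec. V we prove the uniqueness theorem for Schur-concave composable entropies. Section VI concludes.

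## II. BASES AND THEIR STABILITY

We write $u_W$ for the equiprobability on $W$ states, $\otimes$ for the independent product, and $\oplus$ for concatenation. The distance is $d(p,r)=\frac12\|p-r\|_1$.

An *entropy* is a functional $S[p]\ge0$, defined for all $W$ and not identically zero, that vanishes when one state is certain. It is continuous for each $W$, symmetric, and expansible, that is, unchanged by adding states of zero probability. An *average* is a rule

$$\langle Q\rangle_p=\sum_iP_i[p]\,Q_i,\tag{3}$$

where $P[p]$ is a probability distribution on the same states. The map $P$ is continuous for each $W$, commutes with permutations, and satisfies $P[p\oplus0]=P[p]\oplus0$. In particular, it fixes the equiprobability on any subset of the states.

We call $(S,P)$ a *basis* if, for all $W$, $Q$, and $\lambda$, the distribution $p$ in Eq. (1) maximizes $S[r]$ subject to $\langle Q\rangle_r\le\langle Q\rangle_p$. In Eq. (1), $p_i^{1-q}$ is an affine function of $Q_i$ with nonnegative slope. Every strictly positive $p$ arises, with $\lambda=1$ and $Q_i=(p_i^{1-q}-1)/(q-1)$. Hence $(S,P)$ is a basis exactly when, for all strictly positive $p$ and all $r$,

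$$\sum_ip_i^{1-q}\,(P_i[r]-P_i[p])\le0\quad\Longrightarrow\quad S[r]\le S[p].\tag{4}$$

Taking $p=u_W$ shows that the maximum of $S$ is $S_{\max}(W)=S[u_W]$. The entropies in Eq. (2) form bases with the escort average when $\alpha=q$, and with the ordinary average when $\alpha=2-q>0$.

For Schur-concave $S$, an equality constraint defines the same notion. To see this, shift $Q$ so that its minimum is zero, and suppose $\langle Q\rangle_r<\langle Q\rangle_p$. Mixing $r$ with $u_W$ does not lower $S$, so we may assume $\langle Q\rangle_r>0$. As $\lambda$ increases to infinity, the distributions in Eq. (1) majorize $p$, and their averages tend to zero. One of them, $p'$, has the same average as $r$, and then $S[r]\le S[p']\le S[p]$.

Stability is measured by

$$\omega_S(\delta)=\limsup_{W\to\infty}\sup_{d(p,r)\le\delta}\frac{|S[p]-S[r]|}{S_{\max}(W)},\qquad
\omega_P(\delta)=\sup_W\sup_{d(p,r)\le\delta}d(P[p],P[r]).\tag{5}$$

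The second quantity is the largest possible change in the average of an observable with values in $[0,1]$. For $X=S$ or $P$, we call $X$ *stable* if $\omega_X(\delta)\to0$ as $\delta\to0$. For $S$ this is Lesche's condition. We also put

$$L_X=\sup_{\delta>0}\frac{\omega_X(\delta)}\delta,\qquad \delta_X=\inf\{\delta:\omega_X(\delta)=1\}.\tag{6}$$

Thus $L_X$ is a Lipschitz constant, and $\delta_X$ is the size of deformation needed to move $X$ across its whole range. The latter is modeled on the breakdown point of robust statistics [12]. Clearly $1/L_X\le\delta_X\le1$.

## III. LOWER BOUND ON THE JOINT SENSITIVITY

Highly improbable states have very large values of $p_i^{1-q}$. If the average gives them appreciable weight, Eq. (4) forces the entropy to be large.

**Lemma 1.** *Let $(S,P)$ be a basis and $0<b<\delta_P$. There is an integer $k$ such that, for every $n$, some distribution $p$ on $kn$ states satisfies $p_1=b$ and $S[p]\ge S_{\max}(n)$.*

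*Proof.* Choose $a\in(b,\delta_P)$, and put $\eta=a-b$ and $\tau=1-\omega_P(a)>0$. Take $k\ge2+1/(\eta\tau^\gamma)$ and $M=(k-1)n-1\ge(k-2)n$. Let

$$p=b\oplus\eta u_n\oplus(1-a)u_M .$$

Its distance from the equiprobability on the last block is $a$, so $P[p]$ gives that block a weight of at least $\tau$. If $r$ is the equiprobability on the middle block, then

$$\sum_ip_i^{1-q}P_i[p]\ge\tau M^{q-1}\ge(n/\eta)^{q-1}=\sum_ip_i^{1-q}P_i[r].$$

Now apply Eq. (4). ∎

**Theorem 1.** *Every basis with $\ln S_{\max}(W)=o(\ln W)$ satisfies*

$$\frac1{L_S}+\frac1{L_P}\le\delta_S+\delta_P\le1.\tag{7}$$

*Proof.* We may assume $\delta_P>0$. Take $b$ and $k$ as in Lemma 1. The distribution found there lies at distance $1-b$ from a certain state, so

$$\omega_S(1-b)\ge\limsup_{n\to\infty}\frac{S_{\max}(n)}{S_{\max}(kn)}.$$

If the right-hand side were below one, $S_{\max}(k^j)$ would grow exponentially in $j$, contrary to the hypothesis. Hence $\delta_S\le1-b$. Let $b\to\delta_P$. ∎

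Equation (7) contains two known instabilities. The ordinary average has $\delta_P=1$, so the Rényi and normalized Tsallis entropies of index $2-q\in(0,1)$ have $\delta_S=0$, as found in Refs. [1,2]. The entropy $S^{(T)}_q$ is bounded and has $\delta_S=1$, since $Z_q\to1$ requires $\max_ip_i\to1$, while $Z_q\to0$ requires $\max_ip_i\to0$. Therefore *every* average that forms a basis with $S_q^{(T)}$ has $\delta_P=0$. This includes the escort average of Ref. [3].

Some growth hypothesis is needed for the second inequality in Eq. (7). For $q<2$, the entropy $S^{(T)}_{2-q}$ with the ordinary average has $\delta_S=\delta_P=1$.

## IV. STABLE BASES ATTAINING THE BOUND

For $c>0$, define

$$\Phi_c(x)=\int_0^x\frac{dt}{1+c\,t^{1-q}}.\tag{8}$$

This function is strictly convex in $x$, with $\Phi_c(0)=0$ and $0\le\Phi_c'<1$. For $x>0$, it decreases strictly from $x$ to $0$ as $c$ runs from $0$ to $\infty$.

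Fix $s\in(0,1)$. Determine first $c=c[p]$ and then $a=a[p]$ by

$$\sum_i\Phi_c(p_i)=1-s=\Phi_c(a).\tag{9}$$

This implicit choice of scale is in the manner of a Luxemburg norm. Since $\Phi_c$ is increasing and superadditive, $\max_ip_i\le a\le1$. Moreover, $a$ is strictly increasing in $c$ and tends to $1-s$ as $c\to0$. Set

$$S[p]=\frac{1-a[p]}s,\qquad P_i[p]=\frac{\Phi_{c[p]}(p_i)}{1-s}.\tag{10}$$

These are an entropy and an average in the sense of Sec. II. For Zipf's law, $\Phi_c(x)=x-c\ln(1+x/c)$.

**Theorem 2.** *For every $q>1$ and $s\in(0,1)$, Eq. (10) defines a basis in which Eq. (1) is the unique maximizer. The entropy is bounded and Schur-concave, and*

$$L_S=\frac1s,\qquad L_P=\frac1{1-s}.$$

*An increasing function of $S$ is concave and stable, and attains $\delta_S+\delta_P=1$ with the same average.*

### a. Maximum principle

Let $p$ be strictly positive and $c=c[p]$. Suppose $r\ne p$ and $S[r]\ge S[p]$. Then $c[r]\le c$, and convexity gives

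$$(1-s)(P_i[r]-P_i[p])\ge\Phi_c(r_i)-\Phi_c(p_i)\ge\frac{r_i-p_i}{1+c\,p_i^{1-q}}.$$

The last inequality is strict when $r_i\ne p_i$. Multiply by $1+cp_i^{1-q}$ and sum over $i$. By normalization, $\sum_ip_i^{1-q}(P_i[r]-P_i[p])>0$. This proves Eq. (4) and uniqueness.

### b. Stability of the average

Given $p$ and $r$, we may suppose $c[r]\ge c[p]=c$. With $(x)_+=\max\{x,0\}$,

$$(1-s)P_i[r]\le\Phi_c(r_i)\le(1-s)P_i[p]+(r_i-p_i)_+ .$$

Summing positive parts gives $d(P[p],P[r])\le d(p,r)/(1-s)$.

### c. Stability of the entropy

Put

$$\Psi_c(x)=-\partial_c\Phi_c(x)=\int_0^x\frac{\Phi_c'(t)}{t^{q-1}+c}\,dt.$$

The ratio $\Psi_c(x)/\Phi_c(x)$ is a weighted mean over $[0,x]$ of a decreasing function, so it decreases in $x$. Since $p_i\le a$, Eq. (9) implies

$$\sum_i\Psi_c(p_i)\ge\Psi_c(a).\tag{11}$$

Differentiate Eq. (9) along a segment of distributions:

$$\dot c\sum_i\Psi_c(p_i)=\sum_i\Phi_c'(p_i)\,\dot p_i,\qquad \Phi'_c(a)\,\dot a=\Psi_c(a)\,\dot c.\tag{12}$$

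We have $\sum_i\dot p_i=0$ and $0\le\Phi_c'(p_i)\le\Phi_c'(a)$, so $|\sum_i\Phi_c'(p_i)\dot p_i|\le\frac12\Phi_c'(a)\|\dot p\|_1$. Equations (11) and (12) then give $|\dot a|\le\frac12\|\dot p\|_1$. Hence $|S[p]-S[r]|\le d(p,r)/s$.

A change of variable in Eq. (8) shows that

$$c[p\otimes u_W]=W^{1-q}\,c[p].\tag{13}$$

In particular $c[u_W]\to0$ and $S_{\max}(W)\to1$. Thus $L_S\le1/s$ and $L_P\le1/(1-s)$. Theorem 1 turns both into equalities.

### d. Concavity

With $\theta=c^\gamma$ we have $\Phi_c(x)=\theta\,\Phi_1(x/\theta)$, which is jointly convex in $(x,\theta)$. The epigraph of $p\mapsto c[p]^\gamma$ is therefore the convex set $\{(p,\theta):\sum_i\theta\Phi_1(p_i/\theta)\le1-s\}$.

Let $c_1$ be the value of $c$ at a certain state. The entropy $1-(c[p]/c_1)^\gamma$ is concave and symmetric, and it is obtained from $S$ by an increasing homeomorphism of $[0,1]$. Consequently it is stable and has the same value of $\delta_S$, and $S$ is Schur-concave. This completes the proof of Theorem 2. ∎

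### e. The two ends of the family

Another stable function of $S$ is

$$S^*[p]=\frac{1-c[p]/c_1}{q-1}.\tag{14}$$

By Eq. (13), it has the same maximum as $S_q^{(T)}$ for every $W$, and it obeys the same composition law whenever one factor is equiprobable.

Fix $p$. As $s\to1$, we have $c\to\infty$ and $c\,\Phi_c(x)\to x^q/q$. Hence $S^*\to S_q^{(T)}$, and $P$ tends to the escort distribution. As $s\to0$ with $q<2$, we have $c\to0$ and $(x-\Phi_c(x))/c\to x^{2-q}/(2-q)$. Hence $S^*\to S^{(NT)}_{2-q}$ and $P[p]\to p$.

The Tsallis and normalized Tsallis entropies are thus the endpoints of one family. The average is unstable at one end and the entropy at the other, while both are stable everywhere in between.

## V. UNIQUENESS UNDER COMPOSABILITY

We call $S$ *composable* if $g(S)$ is additive on independent products for some continuous, strictly increasing $g$. This covers Eq. (2) and, more generally, the law $S[p\otimes r]=S[p]+S[r]+\tau S[p]S[r]$ with $1+\tau S>0$.

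**Theorem 3.** *Let $q>1$, and let $(S,P)$ be a basis in which $S$ is Schur-concave and composable and $P$ is stable. Then $q<2$, $P[p]=p$ for all $p$, and $S$ is a strictly increasing function of $S^{(T)}_{2-q}$.*

Neither stability of $S$ nor differentiability of $P$ is assumed. Conversely, for $q<2$ the entropy $S^{(T)}_{2-q}$ is concave, composable, and stable [1], and it forms a basis with the ordinary average. The threshold is therefore exact.

We use the following known representation (Ref. [13], Proposition II.4, based on Refs. [14]). Every nonnegative, symmetric, expansible, Schur-concave functional that is additive on products equals $\int S_\alpha^{(R)}d\mu(\alpha)$ for a finite positive measure $\mu$ on $[0,\infty]$. Equation (4) is unchanged by increasing transformations, so we may replace $S$ by

$$R[p]=\int S^{(R)}_\alpha[p]\,d\mu(\alpha),\tag{15}$$

with $\mu$ a probability measure. Continuity excludes an atom at $\alpha=0$.

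The proof adapts the Carnot-Clausius argument of thermodynamics. A large block of improbable states serves as a reservoir. It yields a Maxwell relation that determines the average, and stability then determines $\mu$.

### a. Location of the orders

Stability gives $\delta_P>0$. By Lemma 1 and Schur-concavity, there are $b\in(0,1)$ and $k$ such that

$$R[b\oplus(1-b)u_M]\ge\ln M-\ln k\qquad(M=kn-1,\ n\ge1).\tag{16}$$

For this distribution, $S_\alpha^{(R)}/\ln M$ tends to $1$, $1-b$, or $0$ according as $\alpha<1$, $\alpha=1$, or $\alpha>1$. By dominated convergence, $\mu$ is concentrated on $(0,1)$.

Put $d\nu=\alpha(1-\alpha)^{-1}d\mu$ and $A=\int d\nu>0$. For any $p$ and $\delta\in(0,1)$, monotone convergence gives, as $M\to\infty$,

$$R[(1-\delta)p\oplus\delta u_M]-\ln M=\int\frac{\ln\big(\delta^\alpha+M^{\alpha-1}(1-\delta)^\alpha Z_\alpha[p]\big)}{1-\alpha}\,d\mu\;\longrightarrow\;A\ln\delta.\tag{17}$$

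Comparison with Eq. (16) shows that $A<\infty$. Note that the limit does not depend on $p$.

### b. Clausius inequality

The functional $R$ is now strictly concave, and it is smooth on strictly positive distributions. For strictly positive $p$,

$$R[r]=R[p]\quad\Longrightarrow\quad\sum_ip_i^{1-q}(P_i[r]-P_i[p])\ge0.\tag{18}$$

This is trivial for $p=u_W$. Otherwise $(1-t)r+tu_W$ has larger entropy than $p$, and we apply Eq. (4) and let $t\to0$.

We claim that every cycle $p^0,p^1,\dots,p^\ell=p^0$ of strictly positive distributions on the same states, whatever their entropies, satisfies

$$\sum_{j=0}^{\ell-1}\sum_i(p_i^j)^{1-q}\big(P_i[p^{j+1}]-P_i[p^j]\big)\ge0.\tag{19}$$

Fix a small $\delta$. By Eq. (17) and the intermediate value theorem, for large $M$ there are $\delta_j=\delta_j(M)\to\delta$, with $\delta_\ell=\delta_0$, such that all the distributions $\hat p^j=(1-\delta_j)p^j\oplus\delta_ju_M$ have entropy $\ln M+A\ln\delta$.

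Apply Eq. (18) to $\hat p^j$ and $\hat p^{j+1}$, multiply by $\delta_j^{q-1}$, and sum over $j$. If $\tau_j$ is the weight that $P[\hat p^j]$ gives to the added block, that block contributes $M^{q-1}\sum_j(\tau_{j+1}-\tau_j)=0$. What remains is

$$\sum_j\Big(\frac{\delta_j}{1-\delta_j}\Big)^{q-1}\sum_i(p_i^j)^{1-q}\big(P_i[\hat p^{j+1}]-P_i[\hat p^j]\big)\ge0,$$

where $i$ runs over the original states. For large $M$ we have $|P_i[\hat p^j]-P_i[p^j]|\le\omega_P(2\delta)$. Divide by $[\delta/(1-\delta)]^{q-1}$, let $M\to\infty$, and then let $\delta\to0$. This proves Eq. (19).

### c. Maxwell relation

Fix $W\ge2$. For $Q\in\mathbb R^W$, define $p_i(Q)=(Q_i+y)^{-\gamma}$, where $y>-\min_iQ_i$ is fixed by normalization. Put $\rho(Q)=R[p(Q)]$ and $\pi(Q)=P[p(Q)]$. From $\partial p_j/\partial Q_i=-\gamma p_j^q(\delta_{ij}-p_i^q/Z_q)$ we obtain $\nabla\rho=-\gamma v$, where

$$v_i=\int\frac{p_i^q}{Z_\alpha}\Big(p_i^{\alpha-1}-\frac{Z_{\alpha+q-1}}{Z_q}\Big)\,d\nu(\alpha).\tag{20}$$

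For nonconstant $Q$ we have $Q\cdot v>0$. Indeed, $p_i^{\alpha-1}$ increases strictly with $Q_i$, so the two have positive covariance under the escort weights.

The *cooling curve* $\beta\mapsto p(\beta Q)$, $\beta>0$, can therefore be parametrized by its entropy $z=\rho(\beta Q)$. The functions $\beta(z,Q)$ and $\Theta=1/\beta$ are smooth on an open set of pairs $(z,Q)$. Implicit differentiation gives $\nabla_Q\Theta=\Theta\,v/(Q\cdot v)$, with $v$ evaluated at $p(\beta Q)$. In particular, $\nabla_Q\Theta$ is a positive multiple of $v$.

**Lemma 2.** *There is a continuous nondecreasing function $G_W$ on $(0,\ln W)$ such that, on every cooling curve, the increment of $P$ between entropies $z_1$ and $z_2$ is*

$$\Delta P=\int_{z_1}^{z_2}\nabla_Q\Theta(z,Q)\,dG_W(z).\tag{21}$$

*Proof.* Equation (19) reads $\sum_jQ^j\cdot(\pi(Q^{j+1})-\pi(Q^j))\ge0$. Summing by parts and reversing the cycle, we get $\sum_j(Q^{j+1}-Q^j)\cdot\pi(Q^j)\ge0$, so $-\pi$ is cyclically monotone. By Rockafellar's theorem (Ref. [15], Theorem 24.8), such a map is a selection of the subdifferential of a convex function. Since $\pi$ is continuous, $\pi=\nabla H$ for a concave $C^1$ function $H$. This function is symmetric, because $\pi$ commutes with permutations.

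Let $E(z,Q)=Q\cdot\pi(\beta Q)$ with $\beta=\beta(z,Q)$. Applying Eq. (18) in both directions, with $\beta'=\beta(z,Q')$, gives

$$(Q'-Q)\cdot\pi(\beta'Q')\le E(z,Q')-E(z,Q)\le(Q'-Q)\cdot\pi(\beta Q).$$

Hence $\nabla_QE=\pi(\beta Q)$. The chain rule now shows that $\beta E-H(\beta Q)$ has zero gradient in $Q$ at fixed $z$.

On the connected cone $\{Q_1<Q_i\text{ for all }i>1\}$, every cooling curve attains every $z\in(0,\ln W)$. So on this cone

$$\beta E-H(\beta Q)=G_W(z)$$

for a continuous function $G_W$. By symmetry and continuity, the identity holds for all nonconstant $Q$.

Along a cooling curve, $h(\beta)=H(\beta Q)$ is concave, $E=h'$, and $G_W=\beta h'-h$. Thus $dG_W=\beta\,dE$ as Stieltjes measures, and both $E$ and $G_W$ are nondecreasing in $z$. We conclude that

$$E(z_2,Q)-E(z_1,Q)=\int_{z_1}^{z_2}\Theta(z,Q)\,dG_W(z).$$

Differentiation in $Q$ gives Eq. (21). ∎

### d. The average on degenerate levels

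For a strictly positive distribution $f$ on $k$ states, define the distribution $w[f]$ by

$$w_j[f]\propto\int\frac{f_j^{\,\alpha+q-1}}{Z_\alpha[f]}\,d\nu(\alpha).\tag{22}$$

We claim that the weight given by $P[f\otimes u_M]$ to the $j$th block tends to $w_j[f]$ as $M\to\infty$.

Add one state with $Q_0=0$, and put $Q_i=(f_j/M)^{1-q}$ on the $j$th block. Fix $\eta\in(0,1/2)$, and follow the cooling curve for $\beta=m^{1-q}$, $m\in[\eta,1-\eta]$. Here $y=p_0^{1-q}$, so a state in the $j$th block has probability

$$p_i=\big[(mf_j/M)^{1-q}+p_0^{1-q}\big]^{-\gamma}\le mf_j/M.$$

Hence $p_0\ge\eta$, and $Mp_i\to mf_j$ uniformly in $m$. For each $\alpha\in(0,1)$ we then have, uniformly in $m$,

$$M^{\alpha-1}Z_\alpha[p]\to m^\alpha Z_\alpha[f],\qquad
M^{\alpha-1}\frac{Z_{\alpha+q-1}[p]}{Z_q[p]}\le\eta^{-q}\big(M^{\alpha-1}+kM^{1-q}\big)\to0.$$

For large $M$, the first quantity is at least $\eta/2$ for all $\alpha$. Since $\nu$ is finite, dominated convergence in Eq. (20) gives, uniformly in $m$,

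$$M^qv_i\to m^{q-1}\int\frac{f_j^{\,\alpha+q-1}}{Z_\alpha[f]}\,d\nu .$$

The measure in Eq. (21) is positive. Therefore the increments of the block weights between $m=\eta$ and $m=1-\eta$ equal $\kappa_M\,w_j[f]\,(1+o(1))$, with $\kappa_M\ge0$ bounded and independent of $j$.

At $m=\eta$, the blocks have total weight at most $\omega_P(\eta)$. At $m=1-\eta$ and for large $M$, the weights are within distance $\omega_P(2\eta)$ of $0\oplus P[f\otimes u_M]$. Let $M\to\infty$ and then $\eta\to0$. The block weights of $P[f\otimes u_M]$ become proportional to $w[f]$, and normalization proves the claim.

Extend $w$ by zero on states of zero probability. It inherits the stability of $P$:

$$d(w[f],w[f'])\le\omega_P(d(f,f')).\tag{23}$$

### e. Identification of the entropy

Take $f=(1-\delta)p\oplus\delta u_M$, with $p$ strictly positive on $n$ states. Then

$$\delta M^{1-\alpha}\le Z_\alpha[f]\le(n+1)M^{1-\alpha}.$$

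By Eq. (22), the ratio of the $w$-weight of the first $n$ states to that of the last $M$ lies between two positive multiples, independent of $M$, of

$$I_M=\int M^{\alpha+q-2}\,d\nu(\alpha).$$

For $\delta$ near $1$, Eq. (23) bounds this ratio from above. So $I_M$ is bounded, and $\nu$ vanishes on $\{\alpha>2-q\}$. Since $\nu$ is a nonzero measure on $(0,1)$, we obtain $q<2$. For $\delta$ near $0$, Eq. (23) bounds the ratio from below, so $\nu$ has an atom at $2-q$.

Now multiply the integral in Eq. (22) by $M^{q-1}$. For $j\le n$, it converges to $\nu(\{2-q\})\,(1-\delta)\,\delta^{q-2}\,p_j$. Thus $w[f]$, conditioned on the first $n$ states, tends to $p$. Letting $\delta\to0$ in Eq. (23), we find $w[p]=p$.

This means that $\int p_j^{\alpha+q-2}Z_\alpha[p]^{-1}d\nu$ does not depend on $j$. The exponents are nonpositive, so the choice $p=(2/3,1/3)$ forces $\nu$ to be concentrated at $2-q$. Hence $R=S^{(R)}_{2-q}$.

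### f. Identification of the average

It remains to pass from highly degenerate distributions to arbitrary ones. The ordinary average forms a basis with $R$, so Lemma 2 applies to it as well. In that case

$$\beta\,dE=\sum_ip_i^{1-q}dp_i=\frac{dZ_{2-q}}{2-q},$$

and hence $\nabla_Q\Theta=(2-q)\,dp/dZ_{2-q}$ along cooling curves. This identity does not involve $P$.

Return to the given $P$. Put $\zeta=W^{1-q}Z_{2-q}$, and regard $\Gamma_W=(2-q)W^{1-q}G_W$ as a function of $\zeta$. Equation (21) becomes

$$\Delta P-\Delta p=\int\frac{dp}{d\zeta}\,\big(d\Gamma_W-d\zeta\big).\tag{24}$$

Let $W\to\infty$ through the factorials. We use two cooling curves.

First, fix $k\ge2$, and let $Q$ be $0$ on $W/k$ states and $1$ on the rest. The curve consists of the distributions $f\otimes u_{W/k}$, where $f=(1-m)\oplus m\,u_{k-1}$ and $0<m<1-1/k$. Here $\zeta=k^{1-q}Z_{2-q}[f]$ is independent of $W$ and covers $(k^{1-q},1)$, and $dm/d\zeta$ is positive and continuous.

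Sum Eq. (24) over the states with $Q_i=1$. Since $w[f]=f$, the left-hand side tends to zero for any fixed endpoints. The positive measures $(dm/d\zeta)\,d\Gamma_W$ therefore converge weakly to $(dm/d\zeta)\,d\zeta$ on compact subintervals of $(k^{1-q},1)$. As $k$ is arbitrary,

$$d\Gamma_W\to d\zeta\quad\text{weakly on compact subintervals of }(0,1).\tag{25}$$

Second, fix a strictly positive $p$ on $n$ states and $\delta\in(0,1/2)$. Put $M=W-n$ and $\epsilon=M^{1-q}$. Let $Q_i=p_i^{1-q}$ for $i\le n$, and $Q_i=(\delta/M)^{1-q}$ otherwise. Take $\beta=(t/\delta)^{1-q}$ with $t\in[\delta,1-\delta]$. The first $n$ probabilities and the remaining mass are

$$x_i=(\beta p_i^{1-q}+y)^{-\gamma},\qquad m=(t^{1-q}+\epsilon y)^{-\gamma},\qquad \sum_{i\le n}x_i+m=1.$$

At $\epsilon=0$ we have $m=t$, and the last equation has a unique solution $y$, at which its $y$-derivative is nonzero. By the implicit function theorem and compactness, $x_i$ and $m$ converge in $C^1$ as functions of $t$. Likewise

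$$\zeta=(M/W)^{q-1}\Big(m^{2-q}+\epsilon\sum_{i\le n}x_i^{2-q}\Big)\to t^{2-q}$$

in $C^1$. Hence $dx_i/d\zeta$ converges uniformly to a continuous function. By Eqs. (24) and (25), the values of $P_i-x_i$ at the two ends of the curve differ by $o(1)$.

At $t=\delta$, normalization requires $y>0$, so $x_i<p_i$ and $m<\delta$. The distribution is within distance $\delta$ of $p\oplus0$, and $P_i-x_i$ differs from $P_i[p]-p_i$ by at most $\delta+\omega_P(\delta)$.

At $t=1-\delta$, the first $n$ states have mass at most $2\delta$ for large $W$, so $|P_i-x_i|\le2\delta+\omega_P(2\delta)$.

Letting $W\to\infty$ and then $\delta\to0$ gives $P_i[p]=p_i$. By continuity this holds for every $p$, and Theorem 3 is proved. ∎

## VI. CONCLUSION

For $q>1$, the uniqueness question of Ref. [1] has two answers once the average is also required to be stable.

Among Schur-concave composable entropies, the Tsallis entropy is unique up to an increasing transformation. Its index must be $2-q$ and the average must be the ordinary one, so only Zipf-Mandelbrot exponents greater than one can be reached.

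Without composability, every exponent has a continuum of bases with a stable concave entropy and a stable average. For entropies of subpolynomial growth, the two Lipschitz constants obey $1/L_S+1/L_P\le1$, and Eq. (10) shows that this bound cannot be improved.
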